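# How large must a data set be for its learning curves to be Gaussian?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian covariate model predicts the learning curves of a data set from its second moments. Loureiro et al. solved this model for general convex penalties. For ridge regression they found that it fits real data, provided the number $n$ of training samples is small compared with the size $N$ of the data set. We determine how far this can extend to other strongly convex penalties.

First, *every* data set admits bounded labels and a penalty for which the predicted least-squares training cost is wrong by order $1/\log(N/n)$, and the predicted root test error by the square root of this. Second, we construct data sets on which no such labels and no such penalty do worse, up to constants. For labels with a bounded $q$-th moment the sharp rate is $(\log(N/n))^{-(1-2/q)}$. An accuracy $\epsilon$ therefore requires $N/n$ exponential in $1/\epsilon$, whereas a polynomial suffices for ridge regression. We draw consequences for rare classes and for generated data.

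## 1 Introduction

Exact learning curves in high dimensions are mostly derived for Gaussian inputs, so their usefulness depends on how well they transfer to other data. Loureiro, Gerbelot, Cui, Goldt, Krzakala, Mézard and Zdeborová [1] proposed a direct recipe. One treats a data set of $N$ points as the population, computes its second moments, and inserts them in a Gaussian teacher-student model. For ridge regression on MNIST and Fashion-MNIST the resulting curves are very accurate. They deteriorate as $n$ approaches $N$, and the authors expect the recipe to be reliable when $n\ll N$.

The solution in [1] covers general convex penalties, with deviations of order $n^{-1/4}$ up to logarithms. One may therefore hope that the recipe extends to these penalties, with a similar accuracy, as long as the loss stays quadratic. This paper finds the best accuracy that such an extension can have. It is logarithmic in $N/n$.

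**Model definition —** A data set consists of features $v_1,\dots,v_N\in\mathbb R^d$ and labels $y_1,\dots,y_N\in\mathbb R$. Let $(v,y)$ be a uniformly chosen point, and set
$$\Omega=\mathbb E\,vv^\top,\qquad b=\mathbb E\,yv,\qquad \rho=\mathbb E\,y^2 .$$
The student receives $n$ independent copies $(v^\mu,y^\mu)$ and computes the minimiser $\hat w$ of
$$\mathcal L(w)=\frac1{2n}\sum_{\mu=1}^n(y^\mu-w\cdot v^\mu)^2+r(w).\tag{1.1}$$
As in [1], the test error is evaluated on the whole data set:
$$\mathcal R(w)=\mathbb E(y-w\cdot v)^2=\rho-2b\cdot w+w^\top\Omega w .$$
The averaged training cost and generalisation error are $\mathcal E_{\rm tr}=\mathbb E\mathcal L(\hat w)$ and $\mathcal E_{\rm gen}=\mathbb E\mathcal R(\hat w)$.

In the **Gaussian model**, $(v,y)$ is replaced by a centred Gaussian vector with the same $(\Omega,b,\rho)$. By Theorem 3 of [1], every interpolating linear teacher leads to this model. We mark its quantities with a superscript $G$ and study the errors of its predictions,
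$$\Delta_{\rm tr}=\big|\mathcal E_{\rm tr}-\mathcal E^G_{\rm tr}\big|,\qquad \Delta_{\rm gen}=\Big|\sqrt{\mathcal E_{\rm gen}}-\sqrt{\mathcal E^G_{\rm gen}}\Big| .\tag{1.2}$$

The **main technical contributions** are the following.

- **(C1)** Theorem 1 bounds the worst case of (1.2) from below, for every set of features with a non-degenerate covariance.
- **(C2)** Theorem 2 constructs, for each such covariance, features that attain this bound for all labels and all strongly convex penalties at once.

**Towards realistic data —** The obstruction comes from labels carried by a small fraction of the points, as in one-versus-rest tasks. This leads to two further results.

- **(C3)** On the data sets of Theorem 2, the Gaussian model describes a class of frequency $p$ for all penalties when $p\log(N/n)$ is large, and fails when it is small (Section 3.2).
- **(C4)** For data produced by a generative network, the lower bound holds with the latent dimension, times a logarithm, in place of $\log(N/n)$ (Section 3.3).

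**Related work —** *Gaussian equivalence.* For ridge regression, universality is a question of random matrix theory, where concentration of quadratic forms is the relevant condition [2, 3]. Beyond ridge, it is known for independent entries [4], for random features [5], and under asymptotic normality of projections [6]. Dependent entries with separable penalties are treated in [7]. General regularisers on non-Gaussian data are studied in [8, 9]. The work closest to Theorem 2 is that of Koehler and Sohn [10], who apply a Lindeberg argument to least squares over convex domains, under a variance bound for quadratic functions of the features. Failures of equivalence have been exhibited for particular distributions [8, 11, 12]. We know of no earlier lower bound that applies to every data set, and of no sharp rate in the size of the data set.

*Techniques.* Our penalty contains an atomic norm [13]. The appearance of $\log(N/n)$ through Šidák's inequality is classical in the geometry of polytopes with few facets [14]. Lemma 6 is an exponential version of a variance bound given by the second-order Stein formula [15]. The path in Appendix B.4 follows the idea of adaptive interpolation [16].

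## 2 Main technical results

**Assumptions —** Fix $\kappa\ge1$, $\lambda\in(0,1]$ and $q\in[2,\infty]$. Positive constants $c,C$ depend only on these parameters, unless stated otherwise.

- **(A1)** The covariance satisfies $0\prec\Omega\preceq I_d$ and $\operatorname{tr}\Omega\ge n/\kappa$, and $d\le\kappa n$.
- **(A2)** The penalty $r:\mathbb R^d\to[0,\infty]$ is lower semicontinuous and $\lambda$-strongly convex, with $r(0)=0$.
- **(A3)** The labels satisfy $\mathbb E|y|^q\le1$. For $q=\infty$ this means $|y|\le1$.
- **(A4)** Both $n$ and $N/n$ exceed a sufficiently large constant.

Assumption (A1) describes the proportional regime with a non-vanishing spectrum. We write
$$\Lambda=\log(N/n),\qquad \epsilon_q=\Lambda^{-(1-2/q)} .$$

**Theorem 1** (Lower bound for every data set). *Assume (A4). For any features $v_1,\dots,v_N$ satisfying (A1), there are labels satisfying (A3) and a penalty satisfying (A2) such that*
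$$\Delta_{\rm tr}\ge c\,\epsilon_q,\qquad \Delta_{\rm gen}\ge c\sqrt{\epsilon_q}.$$
*The same holds if the training set is drawn without replacement.*

*Proof*: see Appendix A.

If most feature vectors are very short, ridge regression already fails. Otherwise we use a ridge term plus an $\ell_1$ penalty on the coefficients of a kernel expansion:
$$r(w)=\frac\lambda2|w|^2+\gamma\min\Big\{\sum_{v\in S}|c_v|:\ w=\sum_{v\in S}c_v\,v\Big\}.\tag{2.1}$$
Here $S$ is the set of feature vectors of typical length, which does not depend on the training sample. The labels vanish outside a fraction $p\asymp1/\Lambda$ of the points.

The real student can partly fit these labels with about $pn$ terms of the expansion, which is cheap. The Gaussian student receives the same signal energy in a generic direction. Only about $Ne^{-c/p}\ll n$ vectors of $S$ are correlated enough with that direction to be worth using, so it stays near zero.

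**Theorem 2** (Matching construction). *Assume (A4) and $\Lambda\le n^{1/6}$. For every $\Omega$ satisfying (A1), there are features $v_1,\dots,v_N$ with covariance $\Omega$ such that, for all labels satisfying (A3) and all penalties satisfying (A2),*
$$\Delta_{\rm tr}\le C\epsilon_q,\qquad \Delta_{\rm gen}\le C\sqrt{\epsilon_q}.$$

*Proof*: see Appendix B.

The features are a Gaussian sample, linearly corrected to have covariance exactly $\Omega$. The labels and the penalty may be chosen after seeing them, and the penalty need not be smooth or separable. In this range of $N$, the two theorems give
$$\inf_{\text{features}}\ \sup_{y,\,r}\ \Delta_{\rm tr}\asymp\Big(\log\frac Nn\Big)^{-(1-2/q)},\qquad \inf_{\text{features}}\ \sup_{y,\,r}\ \Delta_{\rm gen}\asymp\Big(\log\frac Nn\Big)^{-(1/2-1/q)},\tag{2.2}$$
where the features range over all those with covariance $\Omega$. For $q=2$ the rate is constant. If the labels are only normalised in mean square, no finite data set is large enough.

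## 3 Applications

The statements of this section are proved in Appendix C.

### 3.1 Ridge regression and beyond

**Proposition 1** (Quadratic penalties). *Take the features of Theorem 2 and $q\ge4$. For all labels satisfying (A3) and all penalties $r(w)=\frac12w^\top Aw$ with $A\succeq\lambda I$,*
$$\Delta_{\rm tr}\le C\big((n/N)^{1/8}+n^{-1/3}\big).$$

Consider bounded labels and a small target accuracy $\epsilon\ge Cn^{-1/6}$ for the training cost. For quadratic penalties, $N=Cn\epsilon^{-8}$ points suffice. For general penalties, within the regime (A4), the required size is $N=n\exp(\Theta(1/\epsilon))$. Theorem 1 has no upper restriction on $N$, so an accuracy of $n^{-1/4}$ would need $N\ge\exp(cn^{1/4})$.

### 3.2 Rare classes

On the data sets of Theorem 2, the labels need not be chosen adversarially. Every sufficiently rare class causes a constant relative error.

**Proposition 2** (Threshold in the class frequency). *Take the features of Theorem 2 with $\Omega=I_d$. Let $y$ be the indicator of any class of frequency $p>0$, so that $\rho=p$. Then*
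$$\sup_r\frac{\Delta_{\rm tr}}{\rho}\le\frac{C}{p\Lambda},\qquad\text{and}\qquad \sup_r\frac{\Delta_{\rm tr}}{\rho}\ge c\quad\text{if }p\Lambda\le c .$$

### 3.3 GAN-generated data

Some experiments in [1] use a generative network, which supplies unlimited samples. The obstruction persists, because it depends only on the metric entropy of the features.

**Proposition 3** (Latent dimension). *Let $v=\varphi(z)$, where $z\sim\mathcal N(0,I_k)$ and $\varphi$ is $\ell$-Lipschitz. Assume (A1) and $n\ge C$. There are labels $y=y(z)$ satisfying (A3) and a penalty satisfying (A2) for which the bounds of Theorem 1 hold with $\Lambda$ replaced by $k\log(2+k\ell)$.*

With a polynomially bounded Lipschitz constant, polynomial accuracy for all bounded labels and all penalties thus requires a polynomially large latent dimension.

### 3.4 Limitations

These results concern the worst penalty, and our constants are too loose to give a numerical statement at the size of MNIST. They do not contradict the ridge experiments of [1]. The upper bound is proved for sampling with replacement. The sharp rate for the test error concerns its square root. For $|\mathcal E_{\rm gen}-\mathcal E^G_{\rm gen}|$, we only place the optimal worst case between $c\epsilon_q$ and $C\sqrt{\epsilon_q}$.

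## A Proof of the lower bound

### A.1 Toolbox and notation

Let $\xi$ be a centred Gaussian vector with covariance at most $\sigma^2I$. For a finite set $S$, Šidák's inequality [17] states that
$$\mathbb P(|\xi\cdot v|\le\gamma\ \ \forall v\in S)\ge\prod_{v\in S}\mathbb P(|\xi\cdot v|\le\gamma).\tag{A.1}$$
Talagrand's transport inequality [18], applied to $\xi$ conditioned on a closed set $\mathcal C$, gives
$$\mathbb E\operatorname{dist}(\xi,\mathcal C)^2\le2\sigma^2\log\frac1{\mathbb P(\xi\in\mathcal C)}.\tag{A.2}$$

Write $|w|_\Omega^2=w^\top\Omega w$ and $|v|_*^2=v^\top\Omega^{-1}v$. Then $|\cdot|_\Omega\le|\cdot|\le|\cdot|_*$. Also $|b|_*^2\le\rho$, because the second moment matrix of $(v,y)$ is positive semidefinite. With $h=\frac1n\sum_\mu y^\mu v^\mu$,
$$\mathcal L(0)-\mathcal L(w)=h\cdot w-\frac1{2n}\sum_\mu(w\cdot v^\mu)^2-r(w).\tag{A.3}$$
Define the **gain** $\Gamma=\mathbb E[\mathcal L(0)-\mathcal L(\hat w)]=\rho/2-\mathcal E_{\rm tr}$.

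The next two lemmas apply to independent samples from any law, including the Gaussian model. They also apply to sampling without replacement from $N\ge2n$ points.

### A.2 Gain and test error

**Lemma 1** (The gain controls the test error). *Under (A2),*
$$\frac{\Gamma^2}{\mathbb E|h|_*^2}-2|b|\sqrt{\rho/\lambda}\ \le\ \mathcal E_{\rm gen}-\rho\ \le\ \frac{2\Gamma}\lambda+2|b|\sqrt{\rho/\lambda}.$$

*Proof of Lemma 1*: Strong convexity and (A.3) give
$$\tfrac\lambda2|\hat w|^2\le\mathcal L(0)-\mathcal L(\hat w)\le|h|_*|\hat w|_\Omega .$$
By Cauchy–Schwarz,
$$\Gamma^2/\mathbb E|h|_*^2\le\mathbb E|\hat w|_\Omega^2\le\mathbb E|\hat w|^2\le2\Gamma/\lambda\le\rho/\lambda .$$
Insert this in $\mathcal E_{\rm gen}-\rho=\mathbb E|\hat w|_\Omega^2-2b\cdot\mathbb E\hat w$. ∎

**Lemma 2** (A student that fits). *Let $K\ge1$ and $r=\frac\lambda2|\cdot|^2+r_1$, where $r_1\ge0$ is lower semicontinuous and sublinear. Suppose that*
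$$\mathbb E\,y^2|v|^2\ge\rho n/K,\qquad \mathbb E\,y^2|v|_*^4\le K^2\rho n^2,\qquad \mathbb E\,r_1(h)\le\rho/(4K).$$
*Then $\mathbb E|h|_*^2\le2K\rho$ and $\Gamma\ge2^{-9}K^{-4}\rho$.*

*Proof of Lemma 2*: For any Euclidean norm,
$$\mathbb E\|h\|^2=\|b\|^2+\frac\tau n\big(\mathbb E\,y^2\|v\|^2-\|b\|^2\big),\tag{A.4}$$
where $\tau=1$ for independent samples and $\tau=\frac{N-n}{N-1}\in[\frac12,1]$ without replacement. Cauchy–Schwarz gives $\mathbb E\,y^2|v|_*^2\le K\rho n$. Hence $\mathbb E|h|_*^2\le2K\rho$ and $\mathbb E|h|^2\ge\rho/(2K)$.

Condition on the first sample. Under either sampling scheme, the conditional mean of $v^1\cdot h$ is at most $|b\cdot v^1|+2|y^1||v^1|^2/n$ in absolute value. Its conditional variance is at most $\frac1n\mathbb E_{v,y}[y^2(v^1\cdot v)^2]$. Therefore
$$\mathbb E(v^1\cdot h)^2\le2\rho+8K^2\rho+K\rho\le11K^2\rho .$$
Taking $w=th$ in (A.3) gives $\Gamma\ge t\rho/(4K)-8t^2K^2\rho$. Choose $t=1/(64K^3)$. ∎

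**Lemma 3** (Separation). *For each $K$ there are $\eta,c>0$, depending on $K$ and $\lambda$, with the following property. Suppose that one of the two models, real or Gaussian, satisfies the conclusion of Lemma 2, that the other has gain at most $\eta\rho$, and that $|b|^2\le\eta\rho$. Then $\Delta_{\rm tr}\ge c\rho$ and $\Delta_{\rm gen}\ge c\sqrt\rho$.*

*Proof of Lemma 3*: The training costs differ by the difference of the gains. By Lemma 1, the ratio $\mathcal E_{\rm gen}/\rho$ is at least $1+2^{-19}K^{-9}-2\sqrt{\eta/\lambda}$ in the first model. It is at most $1+2\eta/\lambda+2\sqrt{\eta/\lambda}$ in the second. Take $\eta$ small. ∎

### A.3 Rare labels

**Lemma 4** (The Gaussian student stays near zero). *For each $K$ there are $\eta_0,c,n_0>0$, depending on $K,\kappa,\lambda$, such that the following holds for $n\ge n_0$. Let $S$ be a set of vectors with $n/K\le|v|^2\le|v|_*^2\le Kn$. Let $y\in\{0,\pm y_0\}$ be nonzero with probability $p>0$, and only when $v\in S$. Put*
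$$\mathcal C=\Big\{z:\ \sup_{v\in S}|z\cdot v|\le\frac{y_0}{4K}\Big\},\qquad r(w)=\frac\lambda2|w|^2+\sup_{z\in\mathcal C}z\cdot w .$$
*Assume that*

1. *$|b|^2\le\eta_0\rho$;*
2. *$\mathbb P(\xi\in\mathcal C)\ge e^{-\eta_0n}$ for every centred Gaussian $\xi$ with covariance at most $(\rho/n)I$.*

*Then $\Delta_{\rm tr}\ge c\rho$ and $\Delta_{\rm gen}\ge c\sqrt\rho$. Condition 2 holds if $|S|\le N$, $p\le1/(64K^3\Lambda)$ and $N/n$ is large enough.*

For finite $S$, linear programming duality identifies this penalty with (2.1) at $\gamma=y_0/(4K)$.

*Proof of Lemma 4*: Here $\rho=y_0^2p$. The function $r_1(w)=\sup_{z\in\mathcal C}z\cdot w$ is sublinear, and $r_1(\pm v)\le y_0/(4K)$ on $S$. For the real data this gives
$$\mathbb E\,r_1(h)\le\frac{y_0\,\mathbb E|y|}{4K}=\frac\rho{4K},$$
so Lemma 2 applies.

Now take the Gaussian model. For every $z\in\mathcal C$, the right side of (A.3) is at most $(h-z)\cdot w-\frac\lambda2|w|^2$. Hence
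$$\Gamma^G\le\frac1{2\lambda}\mathbb E\operatorname{dist}(h,\mathcal C)^2 .$$
Regressing $v$ on $y$ shows that $h$ has the law of $\chi b+\sqrt\chi\,\xi$. Here $n\chi$ is chi-squared with $n$ degrees of freedom, and $\xi\sim\mathcal N(0,(\rho\Omega-bb^\top)/n)$ is independent of it. We have
$$\operatorname{dist}(h,\mathcal C)\le\chi|b|+|\sqrt\chi-1|\,|\xi|+\operatorname{dist}(\xi,\mathcal C).$$
Moreover $\mathbb E\chi^2\le3$, $\mathbb E(\sqrt\chi-1)^2\le2/n$ and $\mathbb E|\xi|^2\le\kappa\rho$. With (A.2), we obtain
$$\Gamma^G\le\frac{3\rho}{2\lambda}\Big(3\eta_0+\frac{2\kappa}n+2\eta_0\Big).$$
Lemma 3 now gives the conclusion.

For the last assertion, each $\xi\cdot v$ with $v\in S$ has variance at most $Ky_0^2p$. Its absolute value exceeds $y_0/(4K)$ with probability at most $e^{-1/(32K^3p)}\le(n/N)^2$. By (A.1), $\mathbb P(\xi\in\mathcal C)\ge e^{-2n^2/N}$. ∎

### A.4 Proof of Theorem 1

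Let $\eta_1>0$ be a small constant, fixed in the first case below.

**Case 1: at least half of the points have $|v|^2<\eta_1n$.** Give these points labels $\pm1$ and the others label $0$, so that $\rho\ge1/2$. For independent random signs, the mean of $|b|^2$ is at most $\eta_1\rho n/N$. Fix signs achieving this bound, and take $r=\frac\lambda2|\cdot|^2$.

By (A.3) and (A.4), the real gain is at most $\mathbb E|h|^2/(2\lambda)\le\eta_1\rho/\lambda$. In the Gaussian model,
$$\mathbb E\,y^2|v|^2\ge\rho\operatorname{tr}\Omega,\qquad \mathbb E\,y^2|v|_*^4\le C\rho d^2 .$$
So Lemma 2 applies to that model, with $K$ depending only on $\kappa$. Choose $\eta_1$ small enough for Lemma 3. Both errors are then at least a constant.

**Case 2: at least half of the points have $|v|^2\ge\eta_1n$.** Since $\mathbb E|v|_*^2=d$, at most a quarter of the points have $|v|_*^2>4d$. Hence at least $N/4$ points satisfy the norm bounds of Lemma 4 with $K=\max(1/\eta_1,4\kappa)$. Let $S$ consist of these points.

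Choose $pN=\lfloor N/(64K^3\Lambda)\rfloor$ of them. Since $N/\Lambda\ge n$ is large, $p\ge c/\Lambda$. Give them labels $\pm y_0$ with $y_0=p^{-1/q}$, and give the other points label $0$. Then (A3) holds, and $\rho=p^{1-2/q}\ge c\epsilon_q$.

Averaging over the signs provides a choice with $|b|^2\le K\rho n/N$. By (A4), both conditions of Lemma 4 hold, and the theorem follows. ∎

**Remark** (Smooth penalties). In Lemma 4, replace $r_1(w)$ by $\max_{z\in\mathcal C}\{z\cdot w-|z|^2/(2\beta)\}$. This function is smaller, so the real gain does not decrease. Choosing $z$ as the projection of $h$ on $\mathcal C$ shows that the bound on $\Gamma^G$ increases by at most $\mathbb E|h|^2/(2\beta)\le C\rho/\beta$. Taking a large constant $\beta$ proves Theorem 1 with a penalty whose gradient is $C$-Lipschitz.

## B Proof of the upper bound

The substitution $v\mapsto\Omega^{-1/2}v$, $w\mapsto\Omega^{1/2}w$ preserves both errors. It also preserves (A2), since $\Omega\preceq I$. We may therefore assume $\Omega=I_d$, with $n/\kappa\le d\le\kappa n$.

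We will prove that, for every $a\in[0,1]$,
$$\Big|\mathbb E\min\big(\mathcal L+\tfrac a2\mathcal R\big)-\mathbb E\min\big(\mathcal L^G+\tfrac a2\mathcal R\big)\Big|\le C\epsilon_q .\tag{B.1}$$

### B.1 The data set

Let $\delta=C_0(n/N)^{1/4}$ for a large constant $C_0$. Since $n^{1/3}\ge\Lambda^2$, any term of the form $e^{-cn^{1/3}}$ is at most $C(n/N)^{1/4}$.

**Lemma 5** (Regular features). *There are $N$ vectors with $\Omega=I_d$ and $d/8\le|v_i|^2\le8d$ whose uniform law has the following properties, for all unit vectors $u$ and all symmetric $A$ with $\|A\|\le1$:*

- **(R1)** $\mathbb E\big(|v^\top Av-\operatorname{tr}A|/n-n^{-1/3}\big)_+\le\delta$;
- **(R2)** *the law of $u\cdot v$ is within Wasserstein distance $W_2\le\delta$ of $\mathcal N(0,1)$;*
- **(R3)** $\mathbb P(|v|^2>8d)\le\delta$ *and* $\mathbb E(u\cdot v)^4\le48+32d\delta^2$.

*The law $\mathcal N(0,I_d)$ also satisfies (R1)–(R3).*

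*Proof of Lemma 5*: We use standard Gaussian concentration and symmetrisation bounds from [19]. For $\mathcal N(0,I_d)$, the Hanson–Wright inequality bounds the left side of (R1) by $Ce^{-cn^{1/3}}$. The other properties are immediate.

Draw independent $z_1,\dots,z_N\sim\mathcal N(0,I_d)$. Put $\Sigma=\frac1N\sum z_iz_i^\top$ and $v_i=\Sigma^{-1/2}z_i$. With probability at least $1-CNe^{-cd}$, all $|z_i|^2$ lie in $[d/2,2d]$ and $\|\Sigma^{1/2}-I\|\le2\sqrt{d/N}$. On this event the norm bounds hold, and passing from $z_i$ to $v_i$ changes the quantities in (R1) and (R2) by at most $C\sqrt{d/N}$. It remains to bound these quantities for the $z_i$.

For (R1), let $\varepsilon_i$ be independent signs. Symmetrisation and contraction bound the expected supremum over $A$ by
$$Ce^{-cn^{1/3}}+\frac{2\sqrt d}{nN}\,\mathbb E\Big\|\sum_i\varepsilon_i(z_iz_i^\top-I)\Big\|_F\le Ce^{-cn^{1/3}}+C\sqrt{n/N}.$$
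With probability at least $1/2$, the supremum is at most twice this.

For (R2), fix $u$. The $W_2$ distance between the empirical law of $(u\cdot z_i)_i$ and $\mathcal N(0,1)$ has mean at most $CN^{-1/4}$ [20]. It is an $N^{-1/2}$-Lipschitz function of these variables. With $\tau=(d/N)^{1/4}$, it therefore exceeds its mean by $3\tau$ with probability at most $e^{-9d/(2\tau^2)}$. Take a union bound over a $\tau$-net of the sphere, of size $(3/\tau)^d$. Moving $u$ to the net changes the distance by at most $2\tau$.

All these events hold together with positive probability. Finally, $x^2\le8d$ implies $x^4\le16Z^4+32d(x-Z)^2$ for every real $Z$. Thus (R3) follows from (R2) and the norm bound. ∎

### B.2 The cost of one more sample

**Lemma 6** (Concentration of the divergence). *Let $\psi:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz with symmetric Jacobian, and let $g\sim\mathcal N(0,I_d)$. For $|t|\le c$,*
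$$\mathbb E\exp\big(t(\operatorname{div}\psi(g)-\mathbb E\operatorname{div}\psi(g))\big)\le e^{Ct^2d}.$$

*Proof of Lemma 6*: We may assume $\psi(0)=0$, so that $|\psi(g)|\le|g|$. Put $Y=g\cdot\psi(g)$ and $X=\operatorname{div}\psi(g)-Y$. Integration by parts gives $\mathbb EX=0$.

For $|t|\le1/2$, the map $g\mapsto g+t\psi(g)$ is a bi-Lipschitz bijection. Changing variables gives
$$\mathbb E\big[\det(I+t\nabla\psi)\,e^{-tY-t^2|\psi|^2/2}\big]=1 .$$
Since $\log\det(I+t\nabla\psi)\ge t\operatorname{div}\psi-t^2d$, we obtain $\mathbb Ee^{tX-t^2|g|^2/2}\le e^{t^2d}$. By Cauchy–Schwarz, $\mathbb Ee^{tX/2}\le e^{Ct^2d}$.

The Maurey–Pisier inequality [21] states that $\mathbb Ee^{t(Y-\mathbb EY)}\le\mathbb Ee^{\pi^2t^2|\nabla Y|^2/8}$. As $|\nabla Y|\le2|g|$, this is at most $e^{Ct^2d}$ for small $t$. A second use of Cauchy–Schwarz combines the two bounds. ∎

We smooth the learning problem with a weak Gaussian field. Let $F$ be a fixed proper, lower semicontinuous, $\lambda$-strongly convex function. For $\theta>0$, set
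$$z=\sqrt{\theta/n}\,g,\qquad \hat w=\arg\min_w\{F(w)-z\cdot w\}=\nabla F^*(z).$$
The gradient of the conjugate $F^*$ is $\lambda^{-1}$-Lipschitz. Its Jacobian $H$ exists almost everywhere, with $0\preceq H\preceq\lambda^{-1}I$. Put
$$\bar V=\tfrac1n\mathbb E_g\operatorname{tr}H(z)\in[0,\kappa/\lambda].$$
The field lowers the expected minimum by
$$0\le\mathbb EF^*(z)-F^*(0)\le\kappa\theta/(2\lambda).\tag{B.2}$$

Take a fresh sample $(v,y)$, with residual $e=y-\hat w\cdot v$. Let $J/n$ be the increase of the minimum when $\frac1{2n}(y-w\cdot v)^2$ is added to $F(w)-z\cdot w$.

**Lemma 7** (One more sample). *If the law of $v$ satisfies (R1) and (R3), then with $T^2=\Lambda\theta/(64\kappa)$,*
$$\Big|\mathbb EJ-\frac{\mathbb E\mathcal R(\hat w)}{2(1+\bar V)}\Big|\le\mathbb E\big[e^2\mathbf 1_{|e|>T}\big]+\frac C\Lambda\big(\theta+\mathbb E\mathcal R(\hat w)\big).$$

*Proof of Lemma 7*: Let $Q(u)=v^\top H(z+uv/n)v/n$. By Fubini's theorem, $Q(u)$ is almost surely defined for almost every $u$. Fenchel duality and Taylor's formula give
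$$J=\max_t\Big\{te-\frac{t^2}2-\int_0^t(t-u)Q(u)\,du\Big\}.\tag{B.3}$$
Replacing $Q$ by $\bar V$ gives $J_0=e^2/(2(1+\bar V))$, whose mean is the main term in the statement. Both $J$ and $J_0$ lie in $[0,e^2/2]$, and both maximisers lie between $0$ and $e$.

Define $W(u)=\big(|Q(u)-\bar V|-2n^{-1/3}/\lambda\big)_+$ and $E=\{|v|^2\le8d\}$. Then
$$|J-J_0|\le e^2\mathbf 1_{|e|>T}+T^2\mathbf 1_{E^c}+\frac{e^2}{\lambda n^{1/3}}+T\,\mathbf 1_E\int_{-T}^TW(u)\,du .\tag{B.4}$$

At $u=0$, the matrix $H(z)$ is independent of $v$, so (R1) applies to $A=\lambda H(z)$. Apply Lemma 6 to $\psi(g)=\lambda\sqrt{n/\theta}\,\nabla F^*(z)$. It shows that the bounded variable $\operatorname{tr}H(z)/n$ is within $n^{-1/3}/\lambda$ of $\bar V$, except with probability $2e^{-cn^{1/3}}$. Together these give $\mathbb EW(0)\le C\delta$.

For fixed $v$, $W(u)$ is obtained from $W(0)$ by translating $g$ by $uv/\sqrt{n\theta}$. On $E$ and for $|u|\le T$, this translation has squared length at most $\Lambda/8$. Its Gaussian likelihood ratio therefore has second moment at most $e^{\Lambda/8}$. Since $W\le C$ on $E$, Cauchy–Schwarz gives
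$$\mathbb E[W(u)\mathbf 1_E]\le C\sqrt\delta\,e^{\Lambda/16}\le Ce^{-\Lambda/16}.$$
The second and fourth terms of (B.4) thus have mean at most $CT^2e^{-\Lambda/16}\le C\theta/\Lambda$. For the third, use $n^{-1/3}\le1/\Lambda$. ∎

We apply Lemma 7 conditionally on $m$ previous samples, with
$$F(w)=\frac1{2n}\sum_{\mu\le m}(y^\mu-w\cdot v^\mu)^2+\frac a2\mathcal R(w)+r(w).\tag{B.5}$$
Comparing $\hat w$ with $0$ gives
$$|\hat w|^2\le CU,\qquad U=\frac1n\sum_{\mu\le m}(y^\mu)^2+a+\frac{\theta|g|^2}n .\tag{B.6}$$
For fixed $\hat w=w$, property (R2) couples $w\cdot v$ with a variable $Z\sim\mathcal N(0,|w|^2)$. Writing $e_1=y-Z$ and $e_2=e-e_1$, we have
$$\mathbb Ee_2^2\le\delta^2|w|^2,\qquad e^2\mathbf 1_{|e|>T}\le4e_1^2\mathbf 1_{|e_1|>T/2}+4e_2^2 .\tag{B.7}$$
No independence between $y$ and $Z$ is needed.

### B.3 Proof of (B.1) for finite $q$

Add the field with $\theta=\epsilon_q$, and replace the real samples by Gaussian ones one at a time. At each step, condition on the other $n-1$ samples and apply Lemma 7 to both laws. The main terms coincide, because the two laws have the same function $\mathcal R$.

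By (B.6), (A3) and Jensen's inequality, $\mathbb E|\hat w|^q\le C$. Hence $\mathbb E|e_1|^q\le C$. Since $T^2=c\Lambda^{2/q}$, (B.7) gives
$$\mathbb E\big[e^2\mathbf 1_{|e|>T}\big]\le CT^{2-q}+C\delta^2\le C\epsilon_q .$$
Each replacement therefore changes the expected minimum by at most $C\epsilon_q/n$. Sum over the $n$ replacements and remove the field by (B.2). ∎

### B.4 Proof of (B.1) for bounded labels

A fixed field would lose a factor $\log\Lambda$ here, because the residuals are unbounded even when the labels are bounded. We instead let the field grow as samples are removed.

In (B.5), let $m$ be Poisson with mean $sn$, where $s\in[0,1]$. Let $f(s,a,\theta)$ be the expected minimum with the field included. Put $R=\mathbb E\mathcal R(\hat w)$ and $V=\mathbb E\bar V$. For $\theta>0$, the function $f$ is continuously differentiable, with
$$\partial_af=R/2,\qquad\partial_\theta f=-V/2,\qquad\partial_sf=\mathbb EJ.\tag{B.8}$$
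The first two identities follow from the envelope theorem and Gaussian integration by parts. The third follows by differentiating the Poisson weights. The bound (B.6) provides the required domination.

**The path.** Define the continuous functions
$$\beta_1=\frac12\Big(\frac1{1+V}+\frac1{1+V^G}\Big),\qquad \beta_2=\frac{R+R^G}{2(1+V)(1+V^G)} .$$
They satisfy $0\le\beta_1\le1$ and $c(R+R^G)\le\beta_2\le C(1+a+\theta)$. Fix $a_0\in[0,1]$. By the theorems of Peano and Grönwall, there is a path, defined for $t\in[0,1]$, with
$$s=1-t,\qquad\dot a=\beta_1,\qquad\dot\theta=\beta_2,\qquad a(0)=a_0,\qquad\theta(0)=1/\Lambda .$$
Along it, $a\le2$ and $1/\Lambda\le\theta\le C$. We claim that in this range both models satisfy
$$\Big|\partial_sf-\frac R{2(1+V)}\Big|\le\frac{CR}{(\Lambda\theta)^2}+\frac C\Lambda .\tag{B.9}$$

**The tail of the residual.** The variable $U$ in (B.6) has bounded mean and variance at most $C/n$. Hence $\mathbb E|\hat w|^4\le C$. For a large constant $B$, the event $|\hat w|>B$ contributes at most $C/n$ to $\mathbb Ee^2$.

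Fix $|w|\le B$. We show that $\mathbb Ee_1^6\le C\,\mathbb Ee_1^2$. In the Gaussian model we take $e_1=e$, which is centred Gaussian with bounded variance, and the claim follows.

For the real data put $X=(|Z|-1)_+$. Since $|y|\le1$, we have $X\le|e_1|\le X+2$, and so $e_1^6\le4^4e_1^2+2^6X^6$. The Gaussian tail satisfies
$$\mathbb P(X>2x)\le e^{-x^2/(2B^2)}\,\mathbb P(X>x),\qquad x>0 .$$
Integrating against $x^5\,dx$ gives $\mathbb EX^6\le C\,\mathbb EX^2\le C\,\mathbb Ee_1^2$, as required.

By (B.7), $\mathbb Ee_1^2\le2\mathcal R(w)+C\delta^2$. Since $T\ge c$, we conclude that
$$\mathbb E\big[e^2\mathbf 1_{|e|>T}\big]\le\frac{CR}{T^4}+C\delta^2+\frac Cn\le\frac{CR}{(\Lambda\theta)^2}+\frac C\Lambda .\tag{B.10}$$

**Concentration of $\bar V$.** Let $\bar f(\sigma)$ be the minimum at $\theta=\sigma^2$, averaged over $g$ only. Adding a sample increases it by at most $\mathbb E_ge^2/(2n)$.

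The Poisson Poincaré inequality [22] bounds the variance of a functional by the total intensity times the mean square change caused by one added point. By (R3), for $\sigma\le C$,
$$\operatorname{Var}\bar f(\sigma)\le\frac{\mathbb Ee^4}{4n}\le C\nu^2,\qquad \nu=n^{-1/2}+\delta .$$
The derivative
$$\bar f'(\sigma)=-n^{-1/2}\,\mathbb E_g\big[g\cdot\nabla F^*(\sigma g/\sqrt n)\big]=-\sigma\bar V$$
is $(\kappa/\lambda)$-Lipschitz in $\sigma$. Comparing it with a difference quotient of step $\sqrt\nu$ shows that $\sigma\bar V$ has standard deviation at most $C\sqrt\nu$. Using $\theta\ge1/\Lambda$ and $\Lambda\le n^{1/6}$, we obtain
$$\Big|\mathbb E\frac{\mathcal R(\hat w)}{1+\bar V}-\frac R{1+V}\Big|\le C\sqrt{\operatorname{Var}\bar V}\le C\sqrt{\nu\Lambda}\le\frac C\Lambda .$$
Together with Lemma 7 and (B.10), this proves (B.9).

**Integration.** Let $D=f-f^G$. By (B.8),
$$\frac R{2(1+V)}-\frac{R^G}{2(1+V^G)}=\beta_1\partial_aD+\beta_2\partial_\theta D .$$
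Along the path, (B.9) therefore gives
$$\Big|\frac{dD}{dt}\Big|\le\frac{C(R+R^G)}{(\Lambda\theta)^2}+\frac C\Lambda\le\frac{C\dot\theta}{(\Lambda\theta)^2}+\frac C\Lambda .$$
At $t=1$ there are no samples, so $D=0$. Integrating,
$$|D(1,a_0,1/\Lambda)|\le\frac C{\Lambda^2}\int_{1/\Lambda}^\infty\frac{d\theta}{\theta^2}+\frac C\Lambda\le\frac C\Lambda .$$

By (B.6), adding a sample to $m$ others changes the expected minimum by at most $C(1+m/n)/n$. Replacing the Poisson number of samples by $n$ thus costs $C/\sqrt n$. Removing the field costs $C/\Lambda$ by (B.2). ∎

### B.5 Proof of Theorem 2

The bound on $\Delta_{\rm tr}$ is (B.1) at $a=0$.

For the test error, let $\hat w$ again minimise $\mathcal L$. The function $\mathcal R$ is convex, and $|\nabla\mathcal R|\le2\sqrt{\mathcal R}$ by Cauchy–Schwarz. Strong convexity of $\mathcal L$ gives, in either model,
$$\frac a2\Big(1-\frac a\lambda\Big)\mathcal R(\hat w)\le\min\big(\mathcal L+\tfrac a2\mathcal R\big)-\min\mathcal L\le\frac a2\mathcal R(\hat w).$$
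Let $M=\max(\mathcal E_{\rm gen},\mathcal E^G_{\rm gen})$. Taking expectations and using (B.1) at $a$ and at $0$, we get
$$|\mathcal E_{\rm gen}-\mathcal E^G_{\rm gen}|\le\frac{aM}\lambda+\frac{C\epsilon_q}a,\qquad0<a\le1 .$$
If $M\le\epsilon_q$, then $\Delta_{\rm gen}\le\sqrt{\epsilon_q}$. Otherwise choose $a=\sqrt{\epsilon_q/M}$ and divide by $\sqrt M$. ∎

## C Proofs of the applications

*Proof of Proposition 1*: Reduce to $\Omega=I_d$ and $q=4$, and repeat Appendix B.3 with $a=0$ and no field. The matrix $H$ is now constant, so (B.3) gives $J=e^2/(2(1+v^\top Hv/n))$. Put
$$X=\big(\lambda|v^\top Hv-\operatorname{tr}H|/n-n^{-1/3}\big)_+ ,$$
which has mean at most $\delta$ by (R1). Then
$$\Big|J-\frac{e^2}{2(1+\operatorname{tr}H/n)}\Big|\le Ce^2\big(n^{-1/3}+\min(1,X)\big).$$
Write $e=e_1+e_2$ as in (B.7). Since $\mathbb Ee_1^4\le C$, Cauchy–Schwarz bounds the mean of the right side by $C(n^{-1/3}+\sqrt\delta+\delta^2)$. Sum over the replacements. ∎

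*Proof of Proposition 2*: The upper bound is Theorem 2 with $q=\infty$.

For the lower bound, apply Lemma 4 with $S$ the whole data set, $K=8\kappa$ and $y_0=1$. By (R2) and Hölder's inequality,
$$|b|=\sup_{|u|=1}\mathbb E[y\,u\cdot v]\le2p^{3/4}+\delta\sqrt p .$$
Thus $|b|^2\le C(\sqrt p+\delta^2)\rho$. When $p\Lambda\le c$, both conditions of the lemma follow from (A4). ∎

*Proof of Proposition 3*: Follow the two cases of Appendix A.4, with probabilities in place of fractions. The law of $z$ has no atoms. By Lyapunov's convexity theorem, any event can therefore be split into two parts with equal integrals of $v$. We may thus choose the signs so that $b=0$. Case 1 is otherwise unchanged.

In Case 2, impose also $|z|^2\le8k$. The resulting event has probability at least $1/8$. Let $S$ be its image under $\varphi$. This set has a net of radius $1$, contained in $S$, with at most $M=(1+2\ell\sqrt{8k})^k$ points. For $\xi$ as in Lemma 4,
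$$\mathbb E\sup_{v\in S}|\xi\cdot v|\le\sqrt{2K\rho\log(2M)}+\sqrt{\kappa\rho}\le Cy_0\sqrt{p\,k\log(2+k\ell)} .$$
Place the labels $\pm y_0$ on a sub-event of probability $p=c/(k\log(2+k\ell))$, with $y_0=p^{-1/q}$. For small $c$, Markov's inequality gives $\mathbb P(\xi\in\mathcal C)\ge1/2$. Lemma 4 then applies for $n\ge C$, with $\rho=p^{1-2/q}$. ∎
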